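\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Random renormalization of the level spacing in chiral disordered systems at infinite conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the lowest levels of chiral unitary (AIII) Hamiltonians whose hopping block has independent complex Gaussian entries and a doubly stochastic variance profile. For translation-invariant profiles, Takahashi's $\sigma$ model calculation predicts the Bessel law of chiral random matrix theory at large conductance, after a deterministic renormalization of the level spacing. We prove that this prediction cannot be extended to general profiles. For every random variable $\Theta\ge1$ we construct two sequences of profiles with identical singular values, vanishing entries and diverging Thouless conductance. One gives the Bessel process. The other gives the Bessel process divided by an independent factor distributed as $\Theta$. The examples are networks of very large grains joined by thin wires. On a lattice of grains we obtain a factor that is an exponential functional of a free field, and we compare it with the double-trace term of the $\sigma$ model.
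\end{abstract}
\maketitle

\section{Introduction}

The spectrum of a Hamiltonian with chiral symmetry is symmetric about zero, and the levels closest to zero have statistics of their own. In chiral random matrix theory they form the Bessel process \cite{VZ,Forrester}. A disordered sample is expected to follow this law when its dimensionless conductance $g$ is large.

For the Wigner-Dyson classes, corrections at finite $g$ were calculated by Kravtsov and Mirlin \cite{KM} and by Andreev and Altshuler \cite{AA}. They depend on the sample only through the eigenvalues of the diffusion operator. Takahashi \cite{T} carried both calculations over to class AIII, starting from a Gaussian matrix with a translation-invariant variance profile. He found that the mean level spacing $\Delta$ must first be replaced by a renormalized constant $\tilde\Delta$. The remaining corrections are of order $1/g^2$ at low energy and are given by the spectral determinant at higher energy. He also derived Gade's double-trace term \cite{Gade}, with a coupling $D_1$ that is smaller than the diffusion constant $D$ by the inverse number of entries in a row. He treated its effect on the level statistics perturbatively.

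The double-trace term is known to describe a random imaginary vector potential \cite{GLL}. Its analog in quenched gauge theories produces finite-volume logarithms \cite{Damgaard}, and the lowest levels of the quenched Schwinger model are numerically incompatible with the Bessel law \cite{DHNS}. These arguments are not rigorous. The theorems we know of point toward universality. The Bessel law holds for mean-field matrices \cite{TV,CL}. For one-dimensional Gaussian band matrices, divergence of $g$ marks the onset of mean-field behavior in the bulk \cite{GR,Han}. At the soft edge, statistics of inhomogeneous matrices are compared through the Markov chains defined by their profiles \cite{LZ}. It is therefore natural to ask whether the results of Ref.~\cite{T} extend to every doubly stochastic profile with small entries and large conductance.

In this paper we show that they do not. We construct pairs of profiles with exactly the same diffusion spectrum, in a limit where all the corrections expressed through that spectrum vanish. One member of the pair has the Bessel law. In the other, the ratios of the levels have the Bessel law, but $\Delta/\tilde\Delta$ is a random variable, and its distribution on $[1,\infty)$ can be prescribed at will. We know of no earlier proof of such a random scale for a Gaussian matrix with a deterministic profile. Our profiles are not translation invariant, so we do not contradict the formulas of Ref.~\cite{T} for the model considered there.

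Section~\ref{model} defines the networks. The results are stated and proved in Sec.~\ref{level}. In Sec.~\ref{double} we take the limit of a large lattice and compare with the double-trace term. Section~\ref{conc} contains the conclusions, and two lemmas are proved in the appendices.

\section{Granular random matrix model}
\label{model}

\subsection{Definition}

We consider
\begin{equation}
H=\begin{pmatrix}0&W\\ W^\dagger&0\end{pmatrix},\qquad \E|W_{ij}|^2=S_{ij},
\end{equation}
where $W$ is an $N\times N$ matrix of independent centered circular complex Gaussian variables. Every row and column of $S$ sums to one. The levels are $\pm\e_j$, with $\e_1\le\e_2\le\cdots$. Convergence of a sequence of levels, written $\Rightarrow$, means convergence in law of any finite number of them. For $S_{ij}=1/N$ it is known that \cite{Forrester,RR}
\begin{equation}
(2N\e_j)_{j\ge1}\Rightarrow(z_j)_{j\ge1}. \label{bessel}
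\end{equation}
Here $(z_j)$ is the Bessel process, with density $\frac z2[J_0^2(z)+J_1^2(z)]$ and $\Pr(z_1>z)=e^{-z^2/4}$. Thus $\Delta=\pi/2N$.

Let $1=s_0\ge s_1\ge\cdots$ be the singular values of $S$. Up to constant factors, the static diffusion propagator and the Thouless conductance of Ref.~\cite{T} become
\begin{equation}
\Pi_q=\frac{s_q}{N(1-s_q)}\quad(q\ge1),\qquad g=\frac1{\Pi_1}.
\end{equation}
We shall always have
\begin{equation}
\sum_{q\ge1}\Pi_q\to0. \label{metal}
\end{equation}
This implies $g\to\infty$. It also makes the predicted shift of the spacing, of order $(\sum\Pi_q)^2$, and the Kravtsov-Mirlin term, of order $\sum\Pi_q^2$, tend to zero. The spectral determinant tends to one at fixed $\e/\Delta$.

A \emph{network} is a finite connected multigraph with vertex set $V$, in which all degrees are even (a loop counts twice). A subset $V_0$ of $\kappa\ge2$ vertices is called the set of \emph{grains}. Loops occur only at grains, and the other edges are called \emph{links}. A link $e$ from $u$ to $v$ has a real bias $b_e$, which changes sign if the orientation is reversed. For each pair $u,v$ we require that the list of biases from $u$ to $v$ be invariant under $b\to-b$. Put
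\begin{equation}
F(s)=\frac1{1+e^{-s}},\qquad p_{eu}=F(-b_e),\qquad p_{ev}=F(b_e).
\end{equation}
For a loop at $x$ put $p_{ex}=1$. All other $p_{ev}$ are zero. Then $n_v=\sum_ep_{ev}$ is half the degree of $v$.

The matrix $W$ has one row for each edge and a block of $n_v$ columns for each vertex. Row $e$ has variance $p_{ev}/n_v$ in every column of block $v$. This profile is square and doubly stochastic. We choose the number of loops so that $n_x=n$ for every grain.

A \emph{contact} consists of $2\beta$ unbiased links joining the same two grains. A sequence of networks with a fixed set $V_0$ is \emph{granular} if its contacts connect all the grains and
\begin{equation}
\beta\to\infty,\qquad \frac{\log n}{\Lambda}\to\infty,\qquad \Lambda=\sum_{\text{links}}(1+|b_e|). \label{gran}
\end{equation}
In particular $N=\kappa n+O(\Lambda)$, and all but $O(\Lambda)$ rows are loops.

A \emph{wire} of width $w$ and length $\ell$ is a path of $\ell$ steps, each made of $w$ parallel unbiased links. Its interior vertices meet no other edge. Fix an odd $w\ge3$, an even $M$ and $\sigma>0$. Let $v_w$ be the variance of the median of $w$ independent variables with distribution function $F$, and put
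\begin{equation}
\ell=\left\lceil\frac{2\sigma^2M}{\pi v_w}\right\rceil. \label{ell}
\end{equation}
An \emph{odd bundle} between two vertices consists of $M$ wires of width $w$ and length $\ell$. An \emph{even bundle} consists of $M/2$ wires of width $w-1$ and $M/2$ wires of width $w+1$, of the same length. Diffusion does not distinguish the two, as we prove in Appendix~\ref{diff}.

\begin{lemma}\label{iso}
Every granular sequence satisfies Eq.~\eqref{metal}. Replacing odd bundles by even bundles changes neither $N$ nor the singular values of $S$.
\end{lemma}

\subsection{Comparison with other models}

The model of Ref.~\cite{T} has $S_{xy}\propto a^2(|x-y|)$, with about $r_0^d$ entries in a row. In our wires this number is $2w$, and it can be made as large as we wish. The classical estimate $D_1/D\sim r_0^{-d}$ of Ref.~\cite{T} would then make the double-trace term negligible. The construction resembles the chiral network models of Ref.~\cite{BC}. It relies on the parity effect of Brouwer, Mudry, Simons and Altland \cite{BMSA}: a long chiral wire is critical when its number of channels is odd and insulating when it is even.

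A random scale is easy to produce by multiplying a Gaussian matrix by random diagonal matrices. Here the entries are independent and the profile is deterministic, so the scale has to be generated by the matrix itself.

\section{Level correlations}
\label{level}

\subsection{Summary of the result}

\begin{theorem}\label{main}
Let $\Theta\ge1$ be any finite random variable. Along a sequence $N\to\infty$ there are doubly stochastic $N\times N$ profiles $S$ and $S'$ with the same singular values, whose largest entries tend to zero and which satisfy Eq.~\eqref{metal}, such that
\begin{equation}
(2N\e_j)\Rightarrow(z_j/\Theta)\ \text{ for }S,\qquad (2N\e_j)\Rightarrow(z_j)\ \text{ for }S'. \label{pair}
\end{equation}
In the first limit $\Theta$ is independent of $(z_j)$.
\end{theorem}

For a real function $\phi$ on $V_0$, with a bar denoting the average over $V_0$, define
\begin{equation}
\Theta(\phi)=\Bigl(\overline{e^{\phi}}\;\overline{e^{-\phi}}\Bigr)^{1/2}\ge1 .
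\end{equation}
It is unchanged when a constant is added to $\phi$.

\begin{theorem}\label{lattice}
Fix a finite connected graph with vertex set $V_0$, an odd $w\ge3$ and $\sigma>0$. Replace each edge by a contact in parallel with a bundle. Let $M\to\infty$ with $\beta=\lfloor M^{1/3}\rfloor$ and $n=\lceil e^{M^3}\rceil$. With even bundles, $(2N\e_j)\Rightarrow(z_j)$. With odd bundles, $(2N\e_j)\Rightarrow(z_j/\Theta(\phi))$, where $\phi$ is independent of $(z_j)$ and has density, modulo constants, proportional to
\begin{equation}
\exp\Bigl[-\frac1{2\sigma^2}\sum_{\langle xy\rangle}(\phi_x-\phi_y)^2\Bigr]. \label{gff}
\end{equation}
\end{theorem}

Both theorems follow from a criterion in terms of zero modes. Let $\nu\in\mathbb Z^{V_0}$ with $\sum_x\nu_x=1$. Form the $(N-1)\times N$ matrix $W^\nu$ by deleting $\nu_x$ loop rows at each grain $x$, or adding $-\nu_x$ independent ones if $\nu_x<0$. Let $\psi$ be its null vector, let $\psi_v$ be the part of $\psi$ in block $v$, and put
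\begin{equation}
t_v=\log\bigl(\|\psi_v\|^2/n_v\bigr).
\end{equation}
Fix a reference grain $o$. We consider the following condition.

\medskip\noindent
(U) \emph{There is a random vector $\phi$ such that $(t_x-t_o)_{x\in V_0}\Rightarrow(\phi_x-\phi_o)_{x\in V_0}$ for every fixed $\nu$.}
\medskip

\noindent
It says that moving a bounded number of rows from one grain to another does not affect the limiting profile of the zero mode. The profile need not be deterministic.

\begin{theorem}\label{crit}
If a granular sequence satisfies {\rm(U)}, then $(2N\e_j)\Rightarrow(z_j/\Theta(\phi))$, with $\phi$ independent of $(z_j)$.
\end{theorem}

These results have the following consequences.

\emph{No deterministic spacing.} The function $\E z_1^{i\tau}=2^{i\tau}\Gamma(1+i\tau/2)$ has no real zero. Hence the law of $z_1/\Theta$ determines that of $\Theta$. By convergence of types, if $\Theta$ is not constant, no deterministic sequence $\tilde\Delta$ gives the Bessel law even for $\e_1/\tilde\Delta$.

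\emph{No criterion from the diffusion spectrum.} The profiles $S$ and $S'$ have the same spectral determinant at every energy and for every $N$ in the sequence. No condition on the diffusion spectrum can separate them.

\emph{Completeness.} The sequences in Theorem~\ref{main} are granular and satisfy (U). By Theorem~\ref{crit}, the laws in Eq.~\eqref{pair} are therefore exactly the limits of such sequences. The level ratios are universal, and the only constraint on the scale is $\tilde\Delta\le\Delta$.

\subsection{Zero mode}

Attach to every link the variable $X_e=b_e+\xi_e$, where the $\xi_e$ are independent with distribution function $F$. For $t\in\mathbb R^V$ define the convex function
\begin{equation}
E^\nu(t)=\sum_{\text{links }e=uv}|t_u-t_v-X_e|+2\Bigl(t_o-\sum_x\nu_xt_x\Bigr). \label{energy}
\end{equation}

\begin{lemma}\label{zero}
Let $W'$ be either $W$ with one row deleted, or $W^\nu$ with $\sum_x|\nu_x|<\beta$. Almost surely its kernel is a line, and every block $\psi_v$ is nonzero. Modulo constants, $t$ has the law of a random vector $\hat t$ such that
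\begin{enumerate}
\item[(a)] $\hat t_u-\hat t_v=X_e$ on the links $e=uv$ of some spanning tree;
\item[(b)] if $W'=W^\nu$, then $\hat t$ minimizes $E^\nu$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{kac}, uses the Kac-Rice formula for Gaussian equations \cite{EK,Malajovich}, which was applied to block masses of band matrices in Ref.~\cite{Han}. Optimal matchings were used to describe chiral hopping at strong disorder in Ref.~\cite{MDH}, and spanning-tree expansions for their dual potentials appear in Ref.~\cite{Mordant}.

Since $\E e^{|\xi_e|/2}<\infty$, part (a) and Markov's inequality give
\begin{equation}
\Pr\bigl(\max t-\min t>C\Lambda\bigr)\le e^{-\Lambda}, \label{osc}
\end{equation}
with an absolute constant $C$. The lemma also shows that $W$ is almost surely invertible.

\subsection{Lowest levels}

We prove Theorem~\ref{crit} by testing $W^{-1}$ on finitely many Gaussian vectors. Sampling the inverse in this way goes back to Ref.~\cite{TV}; see Ref.~\cite{Assiotis} for the related description of the Bessel process by inverse Wishart matrices. In this subsection $o(1)$ denotes convergence to zero in probability, and $k$ is fixed until Step 4.

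\emph{Step 1. The link rows are negligible.} Let $r_e$ be row $e$ of $W$, and let $\psi$ be the null vector of the other rows. Column $e$ of $W^{-1}$ is $\psi/(r_e\psi)$. Given $\psi$, the variable $|r_e\psi|^2$ is exponential with mean $\sum_vp_{ev}e^{t_v}\ge e^{\min t}$. Also $\|\psi\|^2\le Ne^{\max t}$. By Eq.~\eqref{osc}, the squared norm of this column exceeds $N\Lambda^2e^{C\Lambda}$ with probability at most $e^{-\Lambda}+\Lambda^{-2}$. There are at most $\Lambda$ links, so Eq.~\eqref{gran} gives
\begin{equation}
\sum_{\text{links }e}\|\text{column $e$ of }W^{-1}\|^2=N^2o(1). \label{links}
\end{equation}

\emph{Step 2. Finitely many zero modes share one profile.} Let $I$ consist of $k$ loops at each grain, and put $m=k\kappa$. The rows outside $I$ have an $m$-dimensional kernel $\mathcal V$. On it we have the Hermitian forms $Q_v(\psi)=\|\psi_v\|^2/n_v$.

Adding $m-1$ independent loop rows at a grain $x$ produces a matrix of the type $W^\nu$. A vector of $\mathcal V$ with $Q_x=0$ would be its null vector, which Lemma~\ref{zero} excludes. Thus $Q_x$ is positive definite on $\mathcal V$. Given $\mathcal V$, the added rows cut out a line that is uniformly distributed with respect to the inner product $Q_x$.

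Choose an $N\times m$ basis matrix $\Psi$ of $\mathcal V$ that is orthonormal for $Q_o$ and depends only on the rows outside $I$. Let $\Gamma_x$ be the matrix of $Q_x$ in this basis, with eigenvalues $\gamma_1,\dots,\gamma_m$. Let $\omega$ be an independent uniform point of the simplex. When the loops are added at $o$ or at $x$, the ratio $Q_x/Q_o$ on the resulting line has the law of
\begin{equation}
R=\sum_a\omega_a\gamma_a\qquad\text{or}\qquad R'=\Bigl(\sum_a\omega_a/\gamma_a\Bigr)^{-1},
\end{equation}
respectively. Using the same $\omega$ in both, we have
\begin{equation}
\frac R{R'}=1+\sum_{a<b}\omega_a\omega_b\Bigl(\sqrt{\gamma_a/\gamma_b}-\sqrt{\gamma_b/\gamma_a}\Bigr)^2\ge1. \label{amhm}
\end{equation}
By (U), $\log R$ and $\log R'$ have the same limit law. The nonnegative variable $\arctan\log R-\arctan\log R'$ therefore has mean tending to zero. Tightness gives $R/R'=1+o(1)$, and Eq.~\eqref{amhm} then shows that $\max\gamma_a/\min\gamma_a=1+o(1)$.

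Put $e^{\tau_x}=\tr\Gamma_x/m$. We have proved $\Gamma_x=e^{\tau_x}[1+o(1)]$ for every grain. Hence the line obtained by adding loops at $o$ has $t_x-t_o=\tau_x+o(1)$, and
\begin{equation}
(\tau_x)_{x\in V_0}\Rightarrow(\phi_x-\phi_o)_{x\in V_0}.
\end{equation}

It remains to bound the form $Q'=\sum_{v\notin V_0}n_vQ_v$. On the same line, Eq.~\eqref{osc} gives $Q'/Q_o\le\Lambda e^{C\Lambda}$ with probability tending to one. This ratio is also at least the largest eigenvalue of $Q'$ times an independent copy of $\omega_1$. That eigenvalue is therefore $n\,o(1)$, and
\begin{equation}
\Psi^\dagger\Psi=n\Bigl(\sum_xe^{\tau_x}\Bigr)[1+o(1)]. \label{gram}
\end{equation}

\emph{Step 3. Gaussian test vectors.} Put $A=N^{-2}(WW^\dagger)^{-1}$. Let $B$ be an independent $N\times k$ standard complex Gaussian matrix, and let $G_k$ be an independent $k\times k$ one. We claim that
\begin{equation}
B^\dagger AB\Rightarrow\Theta(\phi)^2\,(G_kG_k^\dagger)^{-1}. \label{probe}
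\end{equation}

By Eq.~\eqref{links}, setting the link rows of $B$ to zero changes $W^{-1}B$ by $N\,o(1)$. Let $B_x$ be the part of $B$ in the loop rows of grain $x$. The law of $W$ is invariant under unitary rotations of those rows. We may therefore replace $B_x$ by the matrix that equals $(B_x^\dagger B_x)^{1/2}=\sqrt n\,[1+o(1)]$ in the $k$ rows belonging to $I$ and vanishes elsewhere.

Let $Z$ be the $m\times m$ matrix formed by the rows $I$ of $W\Psi$. The other rows of $W\Psi$ vanish, so the columns $I$ of $W^{-1}$ are $\Psi Z^{-1}$. Given $\Psi$, the rows of $Z$ are independent Gaussian vectors, with covariance $\Gamma_x$ for a loop at $x$. Step 2 thus gives
\begin{equation}
Z=\mathsf DG+o(1),\qquad \mathsf D=\bigoplus_xe^{\tau_x/2}1_k,
\end{equation}
where $G$ is a standard $m\times m$ Gaussian matrix independent of $\tau$. Let $J$ be the $m\times k$ matrix made of $\kappa$ identity blocks. By Eq.~\eqref{gram} and $N\sim\kappa n$, up to $o(1)$ the matrix $B^\dagger AB$ has the law of
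\begin{equation}
\kappa^{-2}\Bigl(\sum_xe^{\tau_x}\Bigr)J^\dagger\mathsf D^{-1}(GG^\dagger)^{-1}\mathsf D^{-1}J .
\end{equation}
The matrix $\mathsf D^{-1}J$ is $(\sum_xe^{-\tau_x})^{1/2}$ times an isometry. By unitary invariance, it remains to identify a $k\times k$ corner of $(GG^\dagger)^{-1}$. Its inverse is the Gram matrix of $k$ rows of $G$ projected on the orthogonal complement of the other $m-k$ rows. This has the law of $G_kG_k^\dagger$, which proves Eq.~\eqref{probe}.

\emph{Step 4. Removal of the test vectors.} For $k=1$, given $A$, the variable $B^\dagger AB$ has mean $\tr A$ and second moment at most $2(\tr A)^2$. By the Paley-Zygmund inequality it exceeds $\frac12\tr A$ with probability at least $1/8$. Equation~\eqref{probe} therefore makes $\tr A$ tight.

For general $k$, the matrices $B^\dagger AB/k$ and $A^{1/2}BB^\dagger A^{1/2}/k$ have the same nonzero eigenvalues, and
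\begin{equation}
\E\Bigl[\bigl\|A^{1/2}(BB^\dagger/k-1)A^{1/2}\bigr\|_{\rm HS}^2\Bigm|A\Bigr]=\frac{(\tr A)^2}k .
\end{equation}
By Weyl's inequality, the largest eigenvalues of $B^\dagger AB/k$ approximate the eigenvalues $(N\e_j)^{-2}$ of $A$ in probability as $k\to\infty$, uniformly along the sequence. By Eq.~\eqref{bessel}, the largest eigenvalues of $(kG_kG_k^\dagger)^{-1}$ converge in law to $(4/z_j^2)$. Taking first the limit \eqref{probe} and then $k\to\infty$ gives $((N\e_j)^{-2})\Rightarrow(4\Theta(\phi)^2/z_j^2)$. This proves Theorem~\ref{crit}.

\subsection{Wires}

To check (U) we minimize Eq.~\eqref{energy} over the interior vertices of the wires. Consider a wire of any width $w$. Let $\xi_{j,(1)}<\dots<\xi_{j,(w)}$ be the ordered variables of its $j$th step. As a function of the potential difference across it, this step has energy with slope $2a-w$ between $\xi_{j,(a)}$ and $\xi_{j,(a+1)}$. At a minimum all steps have a common slope, and their potential differences add. For a total difference $s$ the wire therefore contributes, up to a constant,
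\begin{equation}
\sum_{a=1}^w|s-Y_a|,\qquad Y_a=\sum_{j=1}^\ell\xi_{j,(a)}. \label{series}
\end{equation}
Let $U(s)$ be the sum of these functions over a bundle, normalized by $U(0)=0$.

\begin{lemma}\label{bundle}
Fix $w$, $\sigma$ and $L>0$, and let $M\to\infty$. For an even bundle, $U=0$ on $[-L,L]$ with probability tending to one. For an odd bundle there is a function $Z_M$ of its variables, converging in law to a standard real Gaussian, such that
\begin{equation}
\sup_{|s|\le L}\Bigl|\frac{U(s)}{\sqrt M}-\frac{s^2}{2\sigma}+Z_Ms\Bigr|\to0\quad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
An order statistic other than the median has a nonzero mean and an exponential moment. The corresponding $Y_a$ lies outside $[-L,L]$, on the side of its mean, except with probability $e^{-c\ell}$. Since $\ell$ is proportional to $M$, this holds for all such $Y_a$ in the bundle with probability tending to one. Half of them are on each side, so their contributions to $U$ cancel on $[-L,L]$. This settles the even case.

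In the odd case there remain $M$ independent copies of the middle sum $Y$. Put $Z_M=M^{-1/2}\sum\sgn Y$, which is asymptotically standard Gaussian because $Y$ is symmetric. The median has a bounded density. By the local central limit theorem and Eq.~\eqref{ell}, the density of $Y$ on $[-L,L]$ is uniformly asymptotic to $(2\pi v_w\ell)^{-1/2}\sim1/(2\sigma\sqrt M)$. Now
\begin{equation}
|s-Y|-|Y|+s\sgn Y=2|s-Y|\,\mathbf 1(Y\text{ lies between $0$ and }s).
\end{equation}
The sum of these terms over the bundle has mean $\sqrt M\,[s^2/2\sigma+o(1)]$ and variance $O(\sqrt M)$. Thus $M^{-1/2}U(s)+Z_Ms\to s^2/2\sigma$ in probability for each $s$. Pointwise convergence in probability of convex functions is locally uniform \cite{Pollard}, which completes the proof.
\end{proof}

An odd bundle thus acts as a very good conductor in series with a random voltage $\sigma Z_M$. The argument is that of the asymptotic theory of least absolute deviations \cite{Pollard}.

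\subsection{Construction of the examples}

\begin{proof}[Proof of Theorem~\ref{lattice}]
Here $\Lambda=O(M^2)$, so the sequence is granular. Fix $\nu$ and set $t_o=0$. By Lemma~\ref{zero}, it suffices to locate the minimizers of $E^\nu$ after the interior vertices have been eliminated.

With odd bundles, the contacts and the linear term have Lipschitz constant $o(\sqrt M)$. By Lemma~\ref{bundle}, $M^{-1/2}[E^\nu(t)-E^\nu(0)]$ differs by a locally uniform $o(1)$ from
\begin{equation}
\sum_{\langle xy\rangle}\Bigl[\frac{(t_x-t_y)^2}{2\sigma}-Z_M^{xy}(t_x-t_y)\Bigr],
\end{equation}
where the $Z_M^{xy}$ are independent. This quadratic function is strictly convex. Its minimizer solves $\nabla^T\nabla t=\sigma\nabla^TZ_M$, where $\nabla$ is the gradient on the graph. It converges in law to the Gaussian vector with covariance $\sigma^2(\nabla^T\nabla)^{-1}$, which is Eq.~\eqref{gff}. With probability tending to one, $E^\nu$ is larger on any fixed small sphere around this minimizer than at its center. By convexity all minimizers of $E^\nu$ lie inside the sphere. This proves (U).

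With even bundles, the wires contribute nothing on bounded sets. By the law of large numbers, $[E^\nu(t)-E^\nu(0)]/2\beta$ converges to $\sum_{\langle xy\rangle}2\log\cosh[(t_x-t_y)/2]$, whose only minimizer is zero. The same convexity argument gives (U) with $\phi=0$. Theorem~\ref{crit} applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Z$ be a standard real Gaussian. Choose a nondecreasing odd function $h$ such that $\cosh[h(Z)/2]$ has the law of $\Theta$. For each $\beta$ choose numbers $c_1,\dots,c_{2\beta}$, forming a list invariant under $c\to-c$, such that
\begin{equation}
\frac1{2\beta}\#\{j:c_j\le c\}\to F(h(c))\qquad(\beta\to\infty) \label{list}
\end{equation}
at every continuity point of $h$. The quantiles of $F\circ h$, truncated at $\pm\beta$, have this property.

Take two grains $o,y$ and one further vertex $u$. Join $o$ to $y$ by a contact. Join $o$ to $u$ by a bundle with $w=2\beta+1$ and $\sigma=\beta$. Join $u$ to $y$ by $2\beta$ links with biases $\sigma c_j$. The odd bundle defines $S$ and the even bundle defines $S'$. We choose $M$ below, and then take $n=\lceil e^{\Lambda^2}\rceil$. The sequences are granular and their entries tend to zero. Lemma~\ref{iso} gives the assertions about the singular values.

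With $s=t_o-t_u$ and $\delta=t_o-t_y$, the function to be minimized is
\begin{equation}
U(s)+\sum_{j=1}^{2\beta}|\delta-s-\sigma c_j-\xi_j|+\sum_{j=1}^{2\beta}|\delta-\xi_j'|+2\nu_y\delta . \label{three}
\end{equation}
By Lemma~\ref{bundle} we can choose $M=M(\beta)$ so large that $Z_M\Rightarrow Z$ as $\beta\to\infty$, and so that each of the following has probability at least $1-1/\beta$:
\begin{enumerate}
\item[(i)] for the odd bundle, $U(\sigma Z_M\pm1)-U(\sigma Z_M)>2\beta$ for both signs;
\item[(ii)] for the even bundle, $U=0$ on $[-L,L]$, where $L=\max_j|\sigma c_j+\xi_j|+\max_j|\xi'_j|$.
\end{enumerate}

Consider the odd bundle. The terms other than $U$ have Lipschitz constant $2\beta$ in $s$. By (i) and convexity, every minimizer has $|s-\sigma Z_M|\le1$. Pass to a probability space on which $Z_M\to Z$ almost surely; the $\xi_j,\xi_j'$ are independent of these variables. Fix a real $a$. Since $\sigma\to\infty$, Eq.~\eqref{list} shows that the fraction of the points $s+\sigma c_j+\xi_j$ lying below $a$ tends in probability to $F(h(-Z))=1-F(h(Z))$. The fraction of the $\xi'_j$ below $a$ tends to $F(a)$. The slope of Eq.~\eqref{three} in $\delta$ at $\delta=a$, divided by $4\beta$, therefore tends to
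\begin{equation}
F(a)-F(h(Z)).
\end{equation}
Since $F$ is strictly increasing, $\delta\to h(Z)$ for every fixed $\nu$. This is (U). For two grains $\Theta(\phi)=\cosh[(\phi_o-\phi_y)/2]$, so Theorem~\ref{crit} gives the first limit in Eq.~\eqref{pair}.

For the even bundle, (ii) and convexity give $U\ge0$ everywhere. If $|\nu_y|<\beta$, the remaining terms of Eq.~\eqref{three} attain their minimum at a point with $|s|\le L$, where $U=0$. Every minimizer of the sum therefore minimizes those terms alone. Minimizing over $s$ turns the first sum into a constant. Hence $\delta$ is a median of the $\xi_j'$ up to a bounded number of ranks, and $\delta\to0$. This is (U) with $\phi=0$, and the second limit follows.
\end{proof}

\section{The double-trace term and the level spacing}
\label{double}

We now take the torus $\mathbb Z_K^d$ as the graph in Theorem~\ref{lattice}. The profile is then periodic, with one grain in each unit cell. Normalize $\overline\phi=0$, so that $\phi$ has covariance $\sigma^2G_K(x-y)$, where $G_K$ is the lattice Green function without its zero mode. Write $\Theta_K=\Theta(\phi)$. The limit $K\to\infty$ is taken after $M\to\infty$.

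\begin{corollary}
As $K\to\infty$ the following hold.
\begin{enumerate}
\item[(a)] If $d=1$ and $\sigma^2=\alpha^2/K$ with $\alpha>0$ fixed, then $\Theta_K^2\Rightarrow\int_0^1e^{\alpha\mathcal B}\int_0^1e^{-\alpha\mathcal B}$, where $\mathcal B$ is a Brownian bridge.
\item[(b)] If $d=2$ and $\sigma^2<4\pi$ is fixed, then $e^{-\sigma^2G_K(0)/2}\Theta_K\Rightarrow\sqrt{\mu^+\mu^-}$, and the limit is not constant. Here $\mu^\pm$ are the total masses of the Gaussian multiplicative chaos measures $e^{\pm\sigma\Phi}$ \cite{Kahane} of one free field $\Phi$ on the unit torus, and $e^{\sigma^2G_K(0)/2}\asymp K^{\sigma^2/4\pi}$.
\item[(c)] If $d\ge3$ and $\sigma$ is fixed, then $e^{-\sigma^2G_K(0)/2}\Theta_K\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\phi_x-\phi_0$ has the law of $\alpha\mathcal B(x/K)$. For the other parts put $\mu_K^\pm=e^{-\sigma^2G_K(0)/2}\,\overline{e^{\pm\phi}}$. These variables have mean one and second moment $\overline{e^{\sigma^2G_K}}$. If $d\ge3$, then $G_K$ is bounded and $\overline{G_K^2}\to0$. The second moment tends to one, which proves (c).

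For $d=2$ we use the standard estimate $G_K(x)=\frac1{2\pi}\log\frac K{1+|x|}+O(1)$, together with the $L^2$ convergence of the rescaled $G_K$ to the continuum Green function $G$. For $\sigma^2<4\pi$ they give $\overline{e^{\sigma^2G_K}}\to\int e^{\sigma^2G}<\infty$. Condition $\mu_K^\pm$ on the Fourier modes of $\phi$ with wave number at most $R$. As $K\to\infty$, the pair of conditional expectations converges in law to the corresponding truncation of $(\mu^+,\mu^-)$. The mean square error tends to $\int e^{\sigma^2G}-\int e^{\sigma^2G^{(R)}}$, where $G^{(R)}$ is the truncated Fourier series. This vanishes as $R\to\infty$ by monotone convergence, since all Fourier coefficients are nonnegative. Hence $(\mu_K^+,\mu_K^-)\Rightarrow(\mu^+,\mu^-)$.

Finally, the shift $\Phi\to\Phi+\lambda\cos2\pi y_1$ preserves null sets. Both chaos measures almost surely charge every open set, so the shifted product $\mu^+\mu^-$ diverges as $\lambda\to\infty$. The product therefore cannot be almost surely constant.
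\end{proof}

In this family a deterministic $\tilde\Delta$ suffices on a large lattice for $d\ge3$, but not in cases (a) and (b). Multiplicative chaos appeared earlier in the zero modes of Dirac fermions in a random vector potential \cite{CMW}.

The comparison with Sec.~IV of Ref.~\cite{T} is formal, and no proof above depends on it. That section introduces a second propagator $\Pi_2(q)\propto g_1/(g^2q^2)$, with $g_1\propto D_1$. Identify it with $\frac12\E|\phi_q|^2$, where $\phi_q=\overline{\phi\,e^{-iq\cdot x}}$. Then
\begin{equation}
\E e^{\phi_x}=\exp\sum_{q\ne0}\Pi_2(q),
\end{equation}
which sums the terms $1+\sum\Pi_2+\frac12(\sum\Pi_2)^2$ found there for the density of states. For small $\sigma$ we have $\Theta\simeq1+\frac12\sum_q|\phi_q|^2$, whose variance is $2\sum\Pi_2^2$. Averaging the Bessel density $\rho$ over the dilation $\Theta/\E\Theta$ gives, to leading order,
\begin{equation}
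\Bigl[1+\sum_{q\ne0}\Pi_2(q)^2\Bigl(2z\frac d{dz}+z^2\frac{d^2}{dz^2}\Bigr)\Bigr]\rho(z).
\end{equation}
This is the double-trace correction of Ref.~\cite{T}, including its coefficient $\sum\Pi_2^2=(a_d/16)(g_1/g^2)^2$. Theorem~\ref{lattice} can thus be read as the nonperturbative form of that correction in the limit $g\to\infty$ with $g_1/g^2$ fixed.

\section{Discussions and Conclusions}
\label{conc}

We have shown that large conductance, small matrix elements and complete knowledge of the diffusion spectrum do not determine the law of the lowest levels in class AIII. For granular networks satisfying (U), we have determined what remains universal. The ratios of the levels follow chiral random matrix theory, while $\Delta/\tilde\Delta$ can have any law on $[1,\infty)$.

The mechanism is a competition between two sums. A long odd wire shifts the sublattice imbalance of its end grains by a random amount of order one, while its conductance is only of order $\ell^{-1/2}$. A bundle of $M\propto\ell$ wires has both a random imbalance and a conductance of order $\sqrt M$. The imaginary gauge field that screens the imbalance is their ratio, and it stays of order one. The diffusion spectrum does not see this effect because it does not see the parity of the wires. Any extension of Ref.~\cite{T} to general profiles must therefore treat $D_1$ as an independent parameter, or state its conclusion for level ratios.

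Our examples have two limitations. The grains are exponentially larger than the wires, so the lower bound on $g$ in Theorem~\ref{lattice} is only a power of $\log N$, and we give no rate in Theorem~\ref{main}. The profiles are also inhomogeneous. For the homogeneous two-dimensional model, Gade's renormalization group \cite{Gade} suggests that $g_1/g^2$ reaches order one when the logarithm of the system size is of order $g^2$. We expect a random spacing there as well, but we have not proved it. We have not treated the classes BDI and CII.

\appendix

\section{Law of the zero mode}
\label{kac}

We prove Lemma~\ref{zero}. Let $T$ be a nonempty proper subset of $V$. The number of rows of $W$ supported in the blocks $T$ is $\sum_{v\in T}n_v$ minus half the number of links leaving $T$. This deficit is a positive integer, and it is at least $\beta$ if $T$ separates two grains. If $T$ contains all grains or none, passing to $W^\nu$ does not increase the number of rows supported in $T$. Otherwise it increases that number by at most $\beta-1$. In every case $W'$ has at most $\sum_{v\in T}n_v-1$ rows supported in $T$, and this also holds for $T=V$. By Hall's theorem, deleting any column of $W'$ leaves a pattern with a perfect matching. All maximal minors are thus almost surely nonzero, which proves the first assertion.

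Let $\psi$ be a unit vector with nonzero blocks. Put
\begin{equation}
m_v=\|\psi_v\|^2,\qquad q_e=\sum_vp_{ev}e^{t_v},\qquad \pi_{ev}=p_{ev}e^{t_v}/q_e .
\end{equation}
Row $r_e$ gives a Gaussian variable $r_e\psi$ of variance $q_e$. By the Kac-Rice formula, the density of the null line with respect to the uniform probability measure on projective space is
\begin{equation}
\frac1{(N-1)!}\,\E\bigl[\det W'W'^\dagger\bigm|W'\psi=0\bigr]\prod_eq_e^{-1}. \label{kr}
\end{equation}

In block $v$ choose an orthonormal basis consisting of $\mathbf e_v=\psi_v/\sqrt{m_v}$ and $n_v-1$ transverse vectors. Given $r_e\psi=0$, the row $r_e/\sqrt{q_e}$ has independent transverse coordinates, of variance $\pi_{ev}/m_v$ in block $v$. Its remaining part is independent of these. It vanishes for a loop, and for a link $e=uv$ it has covariance
\begin{equation}
\pi_{eu}\pi_{ev}\,f_ef_e^T,\qquad f_e=\mathbf e_u/\sqrt{m_u}-\mathbf e_v/\sqrt{m_v}.
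\end{equation}
By the Cauchy-Binet formula, the expectation in Eq.~\eqref{kr} is linear in the covariance of each row. We may therefore expand it by letting each row choose either a transverse vector or $f_e$.

A term is nonzero only if the chosen vectors are linearly independent. There are $N-|V|$ transverse vectors, and the $f_e$ span a space of dimension at most $|V|-1$. Hence every transverse vector is used once, and the links choosing $f_e$ form a spanning tree. The Gram determinant of the tree is $\sum_u\prod_{v\ne u}m_v^{-1}=\prod_vm_v^{-1}$.

Call a \emph{configuration} a spanning tree $\mathcal T$ together with an assignment of every other row $e$ to one of its endpoints $a(e)$, such that each $v$ receives $n_v-1$ rows. Equation~\eqref{kr} becomes
\begin{equation}
\frac{\prod_v(n_v-1)!}{(N-1)!}\prod_vm_v^{-n_v}\;\Xi(t),\qquad
\Xi(t)=\sum_{\text{configurations}}\ \prod_{e=uv\in\mathcal T}\pi_{eu}\pi_{ev}\prod_{e\notin\mathcal T}\pi_{e\,a(e)} .
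\end{equation}
Under the uniform measure, $(m_v)$ has the Dirichlet law with parameters $(n_v)$. Its density in the coordinates $(t_v-t_o)_{v\ne o}$ is exactly the inverse of the factor in front of $\Xi$. Thus $\Xi$ is the probability density of these coordinates.

Now consider the variables $X_e$. Say that a configuration is \emph{realized at $t$} if two conditions hold. Every link $e=uv$ of the tree has $t_u-t_v=X_e$. Every other link is assigned to $u$ when $t_u-t_v>X_e$ and to $v$ when $t_u-t_v<X_e$, with strict inequality in each case. We have $\Pr(X_e<t_u-t_v)=\pi_{eu}$, and the density of $X_e$ at $t_u-t_v$ is $\pi_{eu}\pi_{ev}$. The differences along a spanning tree determine $t$ modulo constants, with Jacobian one. The intensity of realized configurations at $t$ is therefore $\Xi(t)$, and their expected number is one.

Put
\begin{equation}
\mathcal E(t)=\sum_{\text{links }e=uv}\max(t_u-X_e,\,t_v)+\sum_{\text{loops at }x}t_x-\sum_vn_vt_v,
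\end{equation}
where the sums run over the rows of $W'$. Suppose that a configuration is realized at $t$, and fix any vertex $r$. Orient the tree away from $r$ and assign each of its links to its head. Then $r$ has $n_r-1$ rows, and every other $v$ has $n_v$ rows. Hence zero is a subgradient of the convex function $\mathcal E(t)+t_r$, which is minimal at $t$.

If configurations are realized at both $t$ and $t'$, it follows that $t_r-t'_r=\mathcal E(t')-\mathcal E(t)$ for every $r$. Then $t-t'$ is constant, and the two configurations coincide. So at most one configuration is realized. Since the expected number is one, exactly one is realized almost surely. Its location $\hat t$ has density $\Xi$ and satisfies (a). For $W'=W^\nu$, the function $2[\mathcal E(t)+t_o]$ differs from $E^\nu(t)$ by a constant, because $n_v$ is half the degree of $v$. This gives (b).

\section{Diffusion spectrum}
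\label{diff}

We prove Lemma~\ref{iso}. The nonzero eigenvalues $s_q^2$ of $S^TS$ are those of the reversible Markov chain on $V$ with
\begin{equation}
P_{uv}=\frac{c_{uv}}{n_u},\qquad c_{uv}=\sum_ep_{eu}p_{ev}.
\end{equation}
Its stationary measure is $n_v/N$. Let $R_{uv}$ be the effective resistance for the conductances $c_{uv}$. The commute time between $u$ and $v$ is $NR_{uv}$. The eigentime identity \cite{AF} states that the sum of $(1-\lambda)^{-1}$ over the nontrivial eigenvalues $\lambda$ of $P$ is half the stationary average of the commute time. Since $s/(1-s)\le2/(1-s^2)$, we obtain
\begin{equation}
\sum_{q\ge1}\Pi_q\le\sum_{u,v}\frac{n_un_v}{N^2}R_{uv}.
\end{equation}
A contact has conductance $\beta/2$, so $R_{xy}\le2\kappa/\beta$ for any two grains. For any pair of vertices, $R_{uv}\le4\sum_{\text{links}}e^{|b_e|}\le4\Lambda e^{\Lambda}$. The vertices outside $V_0$ have total stationary mass at most $\Lambda/N$. Equation~\eqref{metal} now follows from Eq.~\eqref{gran}.

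Consider next a bundle with widths $w_1,\dots,w_M$. Inside any wire, the chain steps in each direction with probability $1/4$, whatever the width. Functions that agree on all $M$ wires at each position form an invariant subspace. On it, $P$ depends on the bundle only through $\ell$ and $\sum_iw_i$. The orthogonal complement consists of functions $f$ supported on the interior vertices, with $\sum_iw_if(i,j)=0$ at each position $j$. There $P$ acts as $M-1$ copies of the walk on a path killed at both ends. Odd and even bundles have the same $M$, $\ell$ and $\sum_iw_i$. They therefore give the same eigenvalues of $P$ and the same number $N$ of rows, and hence the same singular values of $S$.

\end{document}
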